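# A short error analysis for the optimal control of a strongly damped linear fluid–structure interaction problem with delay

Claude

*Autonomous unpublished manuscript*

**Abstract.** A distributed optimal control problem for a planar Stokes flow coupled to a wave equation with delay is considered, the strong damping coefficient of the structure being fixed and positive. A short proof is given of the error estimates of Peralta and Kunisch for the optimal control, states and adjoint states. The setting is theirs: a smooth convex solid inside a convex polygon, quasi-uniform meshes fitted to the interface, projected data and a dG(0)–cG(1) scheme with bubble functions in the fluid. Only the state equation requires an error analysis, which consists of one Ritz–Volterra projection and one energy estimate. The argument gives the order $\tau+\tau_r^2+h^2$ in the time step, history step and mesh size. The order known previously was $\tau+\tau_r+h^2$, and $\tau+\tau_r+h$ when the displacement gradient is tracked.

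*Keywords:* fluid–structure interaction; delay; optimal control; Ritz–Volterra projection; error estimates.

## 1. Introduction

This paper concerns the finite element approximation of a control problem for a viscoelastic body immersed in an incompressible fluid. Let $\Omega\subset\mathbb R^2$ be a convex polygon. The solid occupies a convex domain $\Omega_s$ with smooth boundary $\Gamma_s$ and $\overline\Omega_s\subset\Omega$, and the fluid occupies $\Omega_f=\Omega\setminus\overline\Omega_s$. With $I=(0,T)$ and $Q=L^2(I\times\Omega)$, the problem is

$$\min_{q\in Q}\ G(u,w)+\frac\alpha2\|q\|_Q^2 \tag{1.1}$$

subject to

$$\begin{cases}
u_t-\Delta u+\nabla p=q,\quad \operatorname{div}u=0&\text{in }I\times\Omega_f,\\
w_{tt}-\Delta w-\varepsilon\Delta w_t+w+\mu w_t(\cdot-r)=q&\text{in }I\times\Omega_s,\\
u=w_t,\quad \partial_\nu(w+\varepsilon w_t)=\partial_\nu u-p\nu&\text{on }I\times\Gamma_s,\\
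u=0&\text{on }I\times\partial\Omega,\\
u(0)=u_0,\quad w(0)=w_0,\quad w_t(0)=v_0,\\
w_t=z_0&\text{in }(-r,0)\times\Omega_s,
\end{cases}\tag{1.2}$$

where

$$G(u,w)=\frac12\int_I\gamma_f\|u-u_d\|_{\Omega_f}^2+\gamma_{s1}\|w_t-v_d\|_{\Omega_s}^2+\gamma_{s2}\|w-w_d\|_{\Omega_s}^2+\gamma_{s3}\|\nabla(w-w_d)\|_{\Omega_s}^2\,\mathrm dt .$$

Here $u$ and $p$ are the fluid velocity and pressure, $w$ is the displacement and $\nu$ is the outer normal of $\Omega_s$. The parameters $\alpha,\varepsilon,r>0$, $\mu\in\mathbb R$ and $\gamma_f,\gamma_{si}\ge0$ are fixed.

Finite elements for the model without damping and delay were analyzed by Du *et al.* (2004), and Failer *et al.* (2016) derived a symmetric optimality system for its control. Peralta & Kunisch (2020) discretized (1.1)–(1.2) with mesh size $h$, time step $\tau$ and a possibly larger step $\tau_r$ for the history. Their main result, Theorem 7.4, bounds the errors of the optimal control, states and adjoint states by $C(\tau+\tau_r+h^\kappa)$, where $\kappa=2$ if $\gamma_{s3}=0$ and $\kappa=1$ otherwise.

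We know of no proof other than theirs. It passes through a spatially semidiscrete problem, for which it establishes a stability bound, a bound for the time-differentiated equation, an energy error estimate and a parabolic duality estimate (their Theorems 5.6–5.9). Stability and convergence of the time stepping are then shown by induction over the delay intervals (Theorems 6.2 and 6.3). These results are applied to both the state and the adjoint equation, and are combined with the regularity of the optimal control in the manner of Meidner & Vexler (2008).

We replace this chain by three steps.

1. Without inertia and delay, the state equation is a coercive problem on $L^2(I;H^1_0(\Omega))$. Its Galerkin approximation is estimated by the arguments of Céa and Aubin–Nitsche (Lemma 3.2).
2. The fully discrete state is compared directly with this approximation in one time-integrated energy estimate, valid for every $q\in Q$ (Theorem 4.1).
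3. The continuous and discrete reduced costs are therefore uniformly close on bounded sets. As they are quadratic, their gradients and their minimizers are equally close (Theorem 5.3).

No semidiscrete parabolic problem, time-differentiated equation or separate discrete stability theorem is needed. The error of the adjoint velocity is read off from that of the control, instead of being used to estimate it. We take the problem and the scheme from Peralta & Kunisch (2020), but none of their results. In particular, the regularity at the interface and the discrete inf–sup condition are proved below.

For data satisfying hypothesis (H) of Section 2, which is weaker than theirs, the argument gives the order

$$\delta:=\tau+\tau_r^2+h^2\tag{1.3}$$

for every $\gamma_{s3}\ge0$. This contains their theorem. It is also consistent with the second order in $h$ observed in their Example 3, where $\gamma_{s3}>0$.

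The tools are known. The projection in the first step is the Ritz–Volterra projection of Cannon & Lin (1988) and Lin *et al.* (1991). Li *et al.* (2023) use a related nonstationary projection for fluids coupled to thin structures. Integrating the error equation in time goes back to Baker (1976); see Goswami *et al.* (2009) for equations with memory. The curved interface is handled by a strip inequality, as in Chen & Zou (1998) and Peralta & Kunisch (2020). The third step is a quadratic case of the perturbation theory of minimizers (Bonnans & Shapiro, 2000), together with the observation of Hinze (2005) that the optimality condition itself discretizes the control.

Section 2 treats the continuous equations and Section 3 the approximation in space. The state error is estimated in Section 4, and the main theorem is proved in Section 5.

## 2. Analysis of the state and adjoint equations

### 2.1 *Notation and classical results*

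The norm and inner product of $H^j(O)$, for scalar or vector functions, are written $\|\cdot\|_{j,O}$ and $(\cdot,\cdot)_{j,O}$. We may omit $j=0$ and $O=\Omega$, and we write $L^2(X)=L^2(I;X)$ and $H^1(X)=H^1(I;X)$. **Single bars with a subscript denote the $L^2(I)$-norm of the corresponding spatial norm.** For example, $|v|_0=\|v\|_Q$ and $|v|_{1,O}=\|v\|_{L^2(H^1(O))}$. Constants may depend on the fixed parameters, the data and the quasi-uniformity of the meshes, but not on $h$, $\tau$ or $\tau_r$.

Let $W=H^1_0(\Omega)$ and

$$V=\{v\in W:\operatorname{div}v=0\text{ in }\Omega_f\},\qquad D=\{v\in V:\|v\|_D^2:=\|v\|_{2,\Omega_f}^2+\|v\|_{2,\Omega_s}^2<\infty\}.$$

We use the forms

$$\begin{aligned}
a(v,\varphi)&=(\nabla v,\nabla\varphi)_{\Omega_f}+\varepsilon(\nabla v,\nabla\varphi)_{\Omega_s},& a_s(v,\varphi)&=(v,\varphi)_{1,\Omega_s},\\
c(v,\varphi)&=\gamma_{s2}(v,\varphi)_{\Omega_s}+\gamma_{s3}(\nabla v,\nabla\varphi)_{\Omega_s},& b(\varphi,p)&=-(p,\operatorname{div}\varphi)_{\Omega_f},
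\end{aligned}$$

and the mutually adjoint operators $Jv(t)=\int_0^tv$ and $J^*v(t)=\int_t^Tv$. The form

$$\mathcal A(v,\varphi)=\int_Ia(v,\varphi)+a_s(Jv,\varphi)\,\mathrm dt$$

is bounded on $L^2(W)$. It is also coercive, since

$$\mathcal A(v,v)=\int_Ia(v,v)\,\mathrm dt+\tfrac12\|Jv(T)\|_{1,\Omega_s}^2.\tag{2.1}$$

We rely on the following classical results, each of which concerns a single domain.

**(R1)** Every $\rho\in L^2(\Omega_f)$ of mean zero is the divergence of some $v\in H^1_0(\Omega_f)$ with $\|v\|_{1,\Omega_f}\le C\|\rho\|_{\Omega_f}$ (Girault & Raviart, 1986, Section I.2).

**(R2)** For $z\in H^1(\Omega_s)$ one has $\|z\|_{2,\Omega_s}\le C(\|\Delta z\|_{\Omega_s}+\|z\|_{3/2,\Gamma_s})$ whenever the right-hand side is finite. The Neumann solution operator $N$, defined by $a_s(Nf,\psi)=(f,\psi)_{\Omega_s}$ for all $\psi\in H^1(\Omega_s)$, is bounded from $L^2(\Omega_s)$ to $H^2(\Omega_s)$ (Lions & Magenes, 1972, Chapter 2).

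**(R3)** If $(z,\pi)\in H^1(\Omega_f)\times L^2(\Omega_f)$ satisfies $-\Delta z+\nabla\pi=f$, $\operatorname{div}z=0$ and $z|_{\partial\Omega}=0$, then

$$\|z\|_{2,\Omega_f}+\|\pi\|_{1,\Omega_f}\le C\big(\|f\|_{\Omega_f}+\|z\|_{3/2,\Gamma_s}+\|z\|_{1,\Omega_f}+\|\pi\|_{\Omega_f}\big)$$

whenever the right-hand side is finite. A cutoff function reduces this to the Dirichlet problem in a smooth ring (Temam, 2001, Section I.2) and in the convex polygon $\Omega$, with compactly supported divergence in $H^1$ (Kellogg & Osborn, 1976).

Fix $\varphi^0\in C_0^\infty(\Omega)$ with $\varphi^0(x)=x$ on $\Omega_s$. Since $b(\varphi^0,1)=2\operatorname{area}(\Omega_s)\neq0$, (R1) shows that $\operatorname{div}:W\to L^2(\Omega_f)$ is onto. Hence the mixed problem (2.2) below is well posed.

### 2.2 *Well-posedness and regularity*

LEMMA 2.1 Let $f\in L^2(\Omega)$ and $g\in H^2(\Omega_s)$. The solution $(z,\pi)\in V\times L^2(\Omega_f)$ of

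$$a(z,\varphi)+b(\varphi,\pi)=(f,\varphi)+a_s(g,\varphi)\qquad\forall\varphi\in W\tag{2.2}$$

satisfies $\|z\|_D+\|\pi\|_{1,\Omega_f}\le C(\|f\|+\|g\|_{2,\Omega_s})$.

*Proof.* We use the difference quotients of Nirenberg (1955) along the interface. Normalize $\|f\|+\|g\|_{2,\Omega_s}=1$, so that $\|z\|_1+\|\pi\|_{\Omega_f}\le C$. Take a function in $C_0^\infty(\Omega)$ that equals the signed distance to $\Gamma_s$ near $\Gamma_s$, and let $\Phi_\lambda$, $|\lambda|\le1$, be the flow of its rotated gradient. This flow preserves area and both subdomains, and it translates $\Gamma_s$ by the arc length $\lambda$.

The Piola transform $U_\lambda v=(\nabla\Phi_\lambda)^{-1}(v\circ\Phi_\lambda)$ satisfies $\operatorname{div}U_\lambda v=(\operatorname{div}v)\circ\Phi_\lambda$, and so maps $V$ into $V$. Since $\nabla\Phi_\lambda$ differs from the identity by $O(|\lambda|)$ in $C^1$, a change of variables gives

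$$|a(U_\lambda v,\varphi)-a(v,U_{-\lambda}\varphi)|\le C|\lambda|\,\|v\|_1\|\varphi\|_1,$$

and likewise for $a_s$ with norms on $\Omega_s$. Integration along the flow gives $\|U_\lambda v-v\|_{j,O}\le C|\lambda|\,\|v\|_{j+1,O}$ for $j=0,1$ and $O=\Omega,\Omega_s$. Therefore, for $\varphi\in V$,

$$a(U_\lambda z-z,\varphi)=(f,U_{-\lambda}\varphi-\varphi)+a_s(U_\lambda g-g,\varphi)+O(|\lambda|\,\|\varphi\|_1)=O(|\lambda|\,\|\varphi\|_1).$$

The choice $\varphi=U_\lambda z-z$ yields $\|U_\lambda z-z\|_1\le C|\lambda|$, hence $\|z\circ\Phi_\lambda-z\|_1\le C|\lambda|$. The difference quotients of $z|_{\Gamma_s}$ are thus bounded in $H^{1/2}(\Gamma_s)$, so $\|z\|_{3/2,\Gamma_s}\le C$. Now apply (R3) in $\Omega_f$, and (R2) to $-\varepsilon\Delta z=f-\Delta g+g$ in $\Omega_s$. □

LEMMA 2.2 Let $f\in Q$ and $g\in L^2(H^2(\Omega_s))$. There is a pair $(z,\pi)$ such that, for almost every $t$,

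$$a(z,\varphi)+a_s(Jz,\varphi)+b(\varphi,\pi)=(f,\varphi)+a_s(g,\varphi)\qquad\forall\varphi\in W,\tag{2.3}$$

and $|z|_D+|\pi|_{1,\Omega_f}\le C(|f|_0+|g|_{2,\Omega_s})$. The function $z$ is the only element of $L^2(V)$ that satisfies (2.3) for all $\varphi\in V$. The same holds with $J^*$ in place of $J$.

*Proof.* Let $z^0(t)$ be the velocity in (2.2) for the data $(f(t),g(t))$, and $Kv$ the velocity for the data $(0,v|_{\Omega_s})$. By Lemma 2.1, $z^0\in L^2(D)$ and $K$ is bounded on $D$. The norm of $(KJ)^n$ on $L^2(D)$ is at most $(\|K\|T)^n/n!$, so a Neumann series solves $z+KJz=z^0$ in $L^2(D)$. This equation is (2.2) with the data $(f,g-Jz)$, and Lemma 2.1 bounds the pressure. Uniqueness follows from (2.1), and the last assertion by reversing time. □

THEOREM 2.3 Let $v_{\rm in}\in V$, $f\in Q$ and $g\in H^1(H^2(\Omega_s))$, and let $M$ be the sum of their norms. There is a unique $v\in H^1(L^2(\Omega))\cap L^2(V)$ with $v(0)=v_{\rm in}$ which, extended by zero to $t<0$, satisfies

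$$(v',\varphi)+a(v,\varphi)+a_s(Jv+g,\varphi)+\mu(v(\cdot-r),\varphi)_{\Omega_s}=(f,\varphi)\qquad\forall\varphi\in V.\tag{2.4}$$

For a suitable pressure $p$, the equation holds for all $\varphi\in W$ once $b(\varphi,p)$ is added on the left, and

$$|v'|_0+|v|_D+|p|_{1,\Omega_f}\le CM.$$

*Proof.* Apply Galerkin's method in nested finite-dimensional subspaces of $V$ that contain $v_{\rm in}$ and have dense union. The resulting linear systems are solvable by Picard iteration. Testing with $v'$ gives

$$\int_0^t\|v'\|^2+\Big[\tfrac12a(v,v)+a_s(Jv+g,v)\Big]_0^t=\int_0^ta_s(v+g',v)+(f,v')-\mu(v(\cdot-r),v')_{\Omega_s}.$$

Both $\|Jv(t)\|_1^2$ and $\int_0^t\|v(\cdot-r)\|^2$ are at most $C\int_0^t\|v\|_1^2$. By Young's inequality,

$$\int_0^t\|v'\|^2+\|v(t)\|_1^2\le CM^2+C\int_0^t\|v\|_1^2 .$$

Gronwall's lemma gives $|v'|_0+|v|_1\le CM$, and a weak limit solves (2.4). For zero data, testing with $v$ gives $\|v(t)\|^2\le2|\mu|\int_0^t\|v\|^2$, whence uniqueness. Finally, move $v'$, $g$ and the delay term to the right-hand side and apply Lemma 2.2. □

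### 2.3 *The state and adjoint equations*

Let $\xi_0=u_0\chi_{\Omega_f}+v_0\chi_{\Omega_s}$. From now on we assume the following.

**(H)** We have $\xi_0\in V$ and $w_0\in H^2(\Omega_s)$. The history $z_0\in H^1(-r,0;L^2(\Omega_s))$ is the restriction of a given $\tilde z_0\in L^2(-r,0;D)$. The targets satisfy $u_d\in Q$, $u_d|_{\Omega_s},v_d\in L^2(H^1(\Omega_s))$ and $w_d\in L^2(H^2(\Omega_s))$.

Hypothesis (A) of Peralta & Kunisch (2020) implies (H). Indeed, their formula (5.24) extends $z_0\in L^2(-r,0;H^2(\Omega_s))$ to $\Omega_f$ by a Stokes problem with square-integrable force, and this extension lies in $L^2(-r,0;D)$ by (R3). The values of $u_d$ in $\Omega_s$ enter only the discrete cost. Extension by zero and any $H^1$-bounded extension are both admissible.

In terms of the global velocity $\xi=u\chi_{\Omega_f}+w_t\chi_{\Omega_s}$, the weak form of (1.2) is

$$\begin{cases}(\xi',\varphi)+a(\xi,\varphi)+a_s(w,\varphi)+b(\varphi,p)+\mu(\xi(\cdot-r),\varphi)_{\Omega_s}=(q,\varphi)\quad\forall\varphi\in W,\\ \xi(t)\in V,\quad w=w_0+J\xi|_{\Omega_s},\quad\xi(0)=\xi_0,\quad\xi=z_0\text{ in }(-r,0)\times\Omega_s.\end{cases}\tag{2.5}$$

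This is (2.4) with $g=w_0$ and $f=q-\mu z_0(\cdot-r)\chi_{(0,r)\times\Omega_s}$. Hence

$$|\xi'|_0+|\xi|_D+|p|_{1,\Omega_f}+|w|_{2,\Omega_s}\le C(1+|q|_0).\tag{2.6}$$

We regard $G$ as a function of $(\xi,w)$ and set $j(q)=G(\xi(q),w(q))+\frac\alpha2|q|_0^2$.

The adjoint state $(y,\vartheta)$ has $y(t)\in V$, vanishes for $t\ge T$, and satisfies

$$\begin{cases}-(y',\varphi)+a(y,\varphi)+a_s(\vartheta,\varphi)+\mu(y(\cdot+r),\varphi)_{\Omega_s}=\gamma_f(\xi-u_d,\varphi)_{\Omega_f}+\gamma_{s1}(\xi-v_d,\varphi)_{\Omega_s},\\ -a_s(\vartheta',\psi)=a_s(y,\psi)-c(w-w_d,\psi)\end{cases}\tag{2.7}$$

for all $\varphi\in V$ and $\psi\in H^1(\Omega_s)$. The second equation says that

$$\vartheta=J^*\big(y-\Lambda(w-w_d)\big),\qquad\Lambda v:=\gamma_{s3}v+(\gamma_{s2}-\gamma_{s3})Nv.\tag{2.8}$$

Since $J^*\Lambda(w-w_d)\in H^1(H^2(\Omega_s))$, reversing time turns (2.7) into (2.4). Thus the adjoint state exists and is unique, with $y\in H^1(L^2(\Omega))\cap L^2(D)$ and $\vartheta\in L^2(H^2(\Omega_s))$.

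## 3. Discretization in space

### 3.1 *Finite element spaces*

We use the meshes of Peralta & Kunisch (2020, Section 5.1). They are quasi-uniform triangulations of $\Omega$ in which the triangles contained in $\overline\Omega_s$ form an inscribed polygon $\Omega_{sh}$, all of whose boundary nodes lie on $\Gamma_s$. This polygon is convex and contains a disc of radius independent of $h$. Put $\Omega_{fh}=\Omega\setminus\overline\Omega_{sh}$. The set $\omega_h=\Omega_s\setminus\overline\Omega_{sh}$ consists of slivers of width $O(h^2)$ between the sides of the polygon and $\Gamma_s$.

Integrating the trace inequality over the curves parallel to $\Gamma_s$ gives the strip inequality

$$\|v\|_{j,\omega_h}\le Ch\|v\|_{j+1,\Omega_s},\qquad j=0,1.\tag{3.1}$$

Radial maps of the plane take the polygons $\Omega_{sh}$ to a disc with uniform bi-Lipschitz constants. Hence there are extension operators $E_h:H^1(\Omega_{sh})\to H^1(\Omega_s)$ that are bounded uniformly in $h$.

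Let $W_h\subset W$ consist of the continuous piecewise linear fields, enriched by cubic bubbles on the triangles of $\Omega_{fh}$, and let $W_{sh}=W_h|_{\Omega_{sh}}$. Let $M_h$ be the space of continuous piecewise linear functions on $\Omega_{fh}$. Replacing $\Omega_f,\Omega_s$ by $\Omega_{fh},\Omega_{sh}$ in $a,a_s,b,c,\mathcal A,G$ defines $a_h,a_{sh},b_h,c_h,\mathcal A_h,G_h$. As in (2.1), $\mathcal A_h$ is uniformly bounded and coercive on $L^2(W)$. Set

$$X_h=\{\varphi\in W_h:b_h(\varphi,\rho)=0\ \ \forall\rho\in M_h\}.$$

We use the standard inverse inequalities and the estimates for the piecewise linear nodal interpolant $i_h$ and the Clément interpolant (Ern & Guermond, 2004, Chapter 1). We also use the Fortin operator of the mini element (Arnold *et al.*, 1984). It assigns to $v\in H^1_0(\Omega_{fh})$ a field $F_hv\in W_h$ that vanishes on $\Omega_{sh}$, such that $b_h(v-F_hv,\cdot)=0$ on $M_h$ and $\|F_hv\|_1\le C\|v\|_{1,\Omega_{fh}}$. Its construction is local, so the constant is uniform in $h$.

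LEMMA 3.1 The $H^1$-orthogonal projection $\hat v$ of $v\in D$ onto $X_h$ satisfies

$$\|v-\hat v\|_1\le Ch\|v\|_D.\tag{3.2}$$

Moreover, for $p\in H^1(\Omega_f)$ and $\varphi\in X_h$,

$$|b(\varphi,p)|\le Ch\|p\|_{1,\Omega_f}\big(\|\operatorname{div}\varphi\|_{\Omega_f}+\|\varphi\|_{1,\omega_h}\big).\tag{3.3}$$

*Proof.* Since $\|v-\hat v\|_1\le\|v\|_1$, it suffices to prove (3.2) for small $h$. We first show that

$$\|\rho\|_{\Omega_{fh}}\le CS,\qquad S:=\sup_{0\ne\varphi\in W_h}\frac{b_h(\varphi,\rho)}{\|\varphi\|_1},\qquad\rho\in M_h.\tag{3.4}$$

Let $\bar\rho$ be the mean of $\rho$ over $\Omega_f$. Apply (R1) to $\rho-\bar\rho$, extend the resulting field by zero to $\Omega_{fh}$, and test with its image under $F_h$. This gives $\|\rho-\bar\rho\|_{\Omega_f}\le CS$. Each triangle meets $\omega_h$ in an area $O(h^3)$, so the inverse inequality yields $\|\rho-\bar\rho\|^2_{\omega_h}\le Ch\|\rho-\bar\rho\|^2_{\Omega_{fh}}$. For small $h$ we obtain $\|\rho-\bar\rho\|_{\Omega_{fh}}\le CS$. As $b_h(i_h\varphi^0,1)=2\operatorname{area}(\Omega_{sh})$, testing with $i_h\varphi^0$ now gives $|\bar\rho|\le CS$, and (3.4) follows.

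Let $v^f\in H^2(\Omega)$ be a bounded extension of $v|_{\Omega_f}$. For small $h$ no node lies in $\omega_h$, because a node has distance at least $h/C$ from every edge that does not contain it. Thus $i_hv=i_hv^f$ on $\Omega_{fh}$, and by (3.1),

$$\|v-i_hv\|_1\le\|v-i_hv\|_{1,\Omega_{sh}}+\|v^f-i_hv^f\|_{1,\Omega_{fh}}+\|v-v^f\|_{1,\omega_h}\le Ch\|v\|_D.$$

Using (3.1) again, $\|\operatorname{div}i_hv\|_{\Omega_{fh}}\le Ch\|v\|_D$. By (3.4) there is $d_h\in W_h$ with $b_h(d_h,\cdot)=b_h(i_hv,\cdot)$ on $M_h$ and $\|d_h\|_1\le Ch\|v\|_D$. Then $i_hv-d_h\in X_h$, which proves (3.2).

For (3.3), extend $p$ boundedly to $H^1(\Omega)$ and let $\rho$ be its Clément interpolant. Then $b(\varphi,p)=b_h(\varphi,p-\rho)+(p,\operatorname{div}\varphi)_{\omega_h}$, and both $\|p-\rho\|$ and $\|p\|_{\omega_h}$ are at most $Ch\|p\|_{1,\Omega_f}$. □

### 3.2 *Projection estimates*

The consistency errors caused by the interface and by the pressure are controlled by one seminorm on $L^2(W)$,

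$$[\varphi]=|\operatorname{div}\varphi|_{0,\Omega_f}+|\varphi|_{1,\omega_h}.$$

By (3.1),

$$[\varphi]\le C\big(|\varphi-z|_1+h|z|_D\big)\qquad\forall z\in L^2(D).\tag{3.5}$$

To treat the gradient term of the cost, we also measure errors in the solid by

$$\|e\|_*=\sup\{a_{sh}(e,g):\|g\|_{2,\Omega_s}\le1\}\le\|e\|_{1,\Omega_{sh}}.$$

By Hilbert space duality, $|e|_*$ is the supremum of $\int_Ia_{sh}(e,g)\,\mathrm dt$ over $|g|_{2,\Omega_s}\le1$.

LEMMA 3.2 Suppose that $v\in L^2(D)$ and $v_h\in L^2(X_h)$ satisfy $|v|_D\le M$ and

$$|\mathcal A_h(v-v_h,\varphi)|\le Mh[\varphi]\qquad\forall\varphi\in L^2(X_h).\tag{3.6}$$

Then $e=v-v_h$ satisfies $|e|_0+|e|_*+h|e|_1\le CMh^2$.

*Proof.* Let $\varphi=\hat v-v_h$. By coercivity, (3.2) and (3.6),

$$|\varphi|_1^2\le C\big(\mathcal A_h(\hat v-v,\varphi)+\mathcal A_h(e,\varphi)\big)\le CMh|\varphi|_1.$$

Hence $|e|_1\le CMh$, and $[v_h]\le CMh$ by (3.5).

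Given $f,g$ with $|f|_0+|g|_{2,\Omega_s}\le1$, let $(z,\pi)$ solve (2.3) with $J^*$ in place of $J$. By Lemma 2.2, (3.2) and (3.5), we have $|z-\hat z|_1+[z]+[\hat z]\le Ch$. Testing with $e$ gives

$$\int_I(f,e)+a_s(g,e)\,\mathrm dt=(\mathcal A-\mathcal A_h)(e,z)+\mathcal A_h(e,z-\hat z)+\mathcal A_h(e,\hat z)-\int_Ib(v_h,\pi)\,\mathrm dt.$$

The first term on the right is an integral over $I\times\omega_h$. In view of (3.6) and (3.3), the four terms are bounded by $C|e|_1[z]$, $C|e|_1|z-\hat z|_1$, $Mh[\hat z]$ and $Ch[v_h]$, respectively. Each bound is at most $CMh^2$. Replacing $a_s$ by $a_{sh}$ on the left costs at most $|g|_{1,\omega_h}|e|_1\le CMh^2$. Take the supremum over $f$ and $g$. □

Let $P_h$ be the $L^2(\Omega)$-projection onto $X_h$. Apply the lemma to a time-independent $v$, with $v_h$ defined by $\mathcal A_h(v-v_h,\cdot)=0$ on $L^2(X_h)$. Since $\|v-P_hv\|\le\|v-v_h(t)\|$, we get

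$$\|v-P_hv\|\le Ch^2\|v\|_D\qquad\forall v\in D.\tag{3.7}$$

Next, define $R_hv,N_hv\in W_{sh}$ by $a_{sh}(R_hv,\psi)=a_{sh}(v,\psi)$ and $a_{sh}(N_hv,\psi)=(v,\psi)_{\Omega_{sh}}$ for all $\psi\in W_{sh}$. Note that $\|N_hv\|_{\Omega_{sh}}\le\|v\|_{\Omega_{sh}}$.

LEMMA 3.3 For $v\in H^2(\Omega_s)$, both $e=v-R_hv$ and $e=Nv-N_hv$ satisfy

$$\|e\|_{\Omega_{sh}}+\|e\|_*+h\|e\|_{1,\Omega_{sh}}\le Ch^2\|v\|_{2,\Omega_s}.$$

*Proof.* Let $\|v\|_{2,\Omega_s}=1$ and write $e=z-z_h$, where $z=v$ or $z=Nv$. On $W_{sh}$ we have $a_{sh}(e,\cdot)=\ell$, with $\ell=0$ in the first case and $\ell(\psi)=a_{sh}(z,\psi)-(v,\psi)_{\Omega_{sh}}$ in the second. For $\psi\in H^1(\Omega_s)$ the latter equals $(v,\psi)_{\omega_h}-(z,\psi)_{1,\omega_h}$. Thus (3.1) and the extension $E_h$ give

$$|\ell(\psi)|\le Ch\|\psi\|_{1,\Omega_{sh}},\qquad|\ell(g)|\le Ch^2\|g\|_{2,\Omega_s}$$

for $\psi\in H^1(\Omega_{sh})$ and $g\in H^2(\Omega_s)$. Testing with $i_hz-z_h$ yields $\|e\|_{1,\Omega_{sh}}\le Ch$. The identity

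$$a_{sh}(e,g)=a_{sh}(e,g-i_hg)+\ell(i_hg-g)+\ell(g)$$

then yields $\|e\|_*\le Ch^2$. Finally, for $g=N(e\chi_{\Omega_{sh}})$,

$$\|e\|_{\Omega_{sh}}^2=a_{sh}(e,g)+(E_he,g)_{1,\omega_h}\le Ch^2\|g\|_{2,\Omega_s}\le Ch^2\|e\|_{\Omega_{sh}}.\qquad\square$$

## 4. Full discretization of the state equation

Let $\tau_r=r/n_r$, $\tau=\tau_r/n_\tau$ and $T=N_\tau\tau$ with positive integers $n_r,n_\tau,N_\tau$. Put $m=r/\tau$, $t_k=k\tau$ and $I_k=(t_{k-1},t_k]$. Let $\Pi_r$ denote averaging over the $n_r$ cells of length $\tau_r$ in $(-r,0]$, and let $z_{0h}=(P_h\tilde z_0)|_{\Omega_{sh}}$. Observe that the quantity $\delta$ in (1.3) is bounded.

The scheme determines $\xi^k\in X_h$ and $w^k\in W_{sh}$, $1\le k\le N_\tau$, from

$$\begin{cases}(\xi^k-\xi^{k-1},\varphi)+\tau a_h(\xi^k,\varphi)+\tau a_{sh}(w^k,\varphi)+\tau\mu(\xi^{k-1-m},\varphi)_{\Omega_{sh}}=\displaystyle\int_{I_k}(q,\varphi)\,\mathrm dt\quad\forall\varphi\in X_h,\\ w^k=w^{k-1}+\tau\xi^k|_{\Omega_{sh}},\qquad\xi^0=P_h\xi_0,\qquad w^0=R_hw_0.\end{cases}\tag{4.1}$$

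For $-m\le j<0$, $\xi^j$ is the value of $\Pi_rz_{0h}$ on $I_{j+1}$. This is scheme (6.25) of Peralta & Kunisch (2020), with the pressure eliminated by testing in $X_h$. After substituting $w^k$, each step is a symmetric positive definite problem. We write $\xi_{\tau h}$ and $w_{\tau h}$ for the functions equal to $\xi^k$ and $w^k$ on $I_k$.

THEOREM 4.1 Assume (H) and let $R>0$. There is a constant $C$ such that, whenever $|q|_0\le R$, the solutions of (2.5) and (4.1) satisfy

$$|\xi-\xi_{\tau h}|_0+|w-w_{\tau h}|_{0,\Omega_{sh}}+|w-w_{\tau h}|_*\le C\delta,\qquad|w-w_{\tau h}|_{1,\Omega_{sh}}\le C(\delta+h).$$

*Proof.* *Step 1: projection.* By the Lax–Milgram lemma for $\mathcal A_h$, there is $v_h\in L^2(X_h)$ such that, for almost every $t$,

$$(\xi',\varphi)+a_h(v_h,\varphi)+a_{sh}(w_0+Jv_h,\varphi)+\mu(\xi(\cdot-r),\varphi)_{\Omega_{sh}}=(q,\varphi)\qquad\forall\varphi\in X_h.\tag{4.2}$$

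Let $e=\xi-v_h$. Subtracting (4.2) from (2.5) gives, for $\varphi\in L^2(X_h)$,

$$\mathcal A_h(e,\varphi)=\int_I(1-\varepsilon)(\nabla\xi,\nabla\varphi)_{\omega_h}-(w,\varphi)_{1,\omega_h}-\mu(\xi(\cdot-r),\varphi)_{\omega_h}-b(\varphi,p)\,\mathrm dt.$$

By (H), (2.6), (3.1) and (3.3), the right-hand side is bounded by $Ch[\varphi]$. Lemma 3.2 yields

$$|e|_0+|e|_*+h|e|_1\le Ch^2.\tag{4.3}$$

*Step 2: the integrated error equation.* Define

$$\Theta^k=\int_0^{t_k}(v_h-\xi_{\tau h})\,\mathrm dt,\qquad\theta^k=\frac{\Theta^k-\Theta^{k-1}}\tau,\qquad\eta^k=\frac1\tau\int_{I_k}\big(\xi(t_k)-\xi+e\big)\,\mathrm dt.$$

For $t\in I_k$ let $\sigma(t)=Jv_h(t)-Jv_h(t_k)$, and let $\sigma^k$ be the mean of $\sigma$ over $I_k$. Then

$$\xi(t_k)-\xi^k=\theta^k+\eta^k,\qquad R_hw_0+Jv_h-w^k=\Theta^k+\sigma\quad\text{in }I_k\times\Omega_{sh},\tag{4.4}$$

and

$$|\sigma|_1^2+\tau\sum_k\big(\|\sigma^k\|_1^2+\|\eta^k\|^2\big)\le C\big(\tau^2|v_h|_1^2+\tau^2|\xi'|_0^2+|e|_0^2\big)\le C\delta^2.\tag{4.5}$$

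Integrate (4.2) over $(0,t_k)$ and subtract the first $k$ equations of (4.1). The initial errors drop out by the definitions of $P_h$ and $R_h$, and we obtain

$$(\theta^k+\eta^k,\varphi)+a_h(\Theta^k,\varphi)+\tau\sum_{j=1}^ka_{sh}(\Theta^j+\sigma^j,\varphi)+\mu(Z^k,\varphi)_{\Omega_{sh}}=0\qquad\forall\varphi\in X_h,\tag{4.6}$$

where $Z^k=\int_{-r}^{t_{k-m}}\xi\,\mathrm dt-\tau\sum_{j=-m}^{k-m-1}\xi^j$.

*Step 3: the delay term.* For $k\le m$,

$$Z^k=\int_{-r}^{t_{k-m}}(z_0-\Pi_rz_0)\,\mathrm dt+\int_{-r}^{t_{k-m}}\Pi_r(z_0-z_{0h})\,\mathrm dt.$$

The second integral is $O(h^2)$ in $L^2(\Omega_{sh})$ by (3.7). Complete history cells contribute nothing to the first. It therefore vanishes for $k=m$, and its norm is at most $\tau_r^{3/2}\|z_0'\|_{L^2(S;L^2(\Omega_s))}$ when $t_{k-m}$ lies in the cell $S$. Each cell contains $\tau_r/\tau$ nodes, so

$$\tau\sum_{k=1}^m\|Z^k\|_{\Omega_{sh}}^2\le C(\tau_r^4+h^4).$$

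For $k>m$ and $l=k-m-1$,

$$Z^k=Z^m+\int_{I_{l+1}}(\xi-\xi^0)\,\mathrm dt+Je(t_l)+\Theta^l.$$

The first three terms are $O(h^2+\tau)$ in $L^2(\Omega_{sh})$, by (2.6) and (4.3). Consequently, for $1\le n\le N_\tau$,

$$\tau\sum_{k=1}^n\|Z^k\|_{\Omega_{sh}}^2\le CB_n^2,\qquad B_n^2:=\delta^2+\tau\sum_{k=1}^{n-1}\|\Theta^k\|_1^2.\tag{4.7}$$

*Step 4: the energy estimate.* Take $\varphi=\tau\theta^k=\Theta^k-\Theta^{k-1}$ in (4.6), sum over $k\le n$, and interchange the two sums. Since $\Theta^0=0$,

$$\tau\sum_{k=1}^n\|\theta^k\|^2+\frac12a_h(\Theta^n,\Theta^n)+\tau\sum_{j=1}^na_{sh}(\Theta^j+\sigma^j,\Theta^n-\Theta^{j-1})\le\tau\sum_{k=1}^n\big(\|\eta^k\|+|\mu|\,\|Z^k\|_{\Omega_{sh}}\big)\|\theta^k\|.$$

In the sum over $j$, the term $\tau a_{sh}(\Theta^n,\Theta^n)$ is non-negative and may be dropped. By (4.5) and the Cauchy–Schwarz inequality, the remaining terms are bounded in total by $CB_n\|\Theta^n\|_1+CB_n^2$. Young's inequality, (4.5) and (4.7) give

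$$\tau\sum_{k=1}^n\|\theta^k\|^2+\|\Theta^n\|_1^2\le CB_n^2.\tag{4.8}$$

In particular $B_{n+1}^2\le(1+C\tau)B_n^2$. As $B_1=\delta$, it follows that $B_n\le C\delta$ for all $n$, with no restriction on $\tau$.

By (4.4), on $I_k$ we have

$$\xi-\xi_{\tau h}=(\xi-\xi(t_k))+\theta^k+\eta^k,\qquad w-w_{\tau h}=(w_0-R_hw_0)+Je+\Theta^k+\sigma.$$

The three velocity terms are $O(\delta)$ in $Q$ by (2.6), (4.8) and (4.5). The terms $\Theta^k$ and $\sigma$ are $O(\delta)$ in $L^2(W)$. Lemma 3.3 and (4.3) bound the other two terms in the required norms. □

## 5. Error analysis for the optimal control problem

### 5.1 *Discrete optimal control problem*

Let $Q_{\tau h}$ be the space of $W_h$-valued functions that are constant on each $I_k$. The discrete problem is

$$\min_{q\in Q_{\tau h}}j_{\tau h}(q),\qquad j_{\tau h}(q):=G_h(\xi_{\tau h}(q),w_{\tau h}(q))+\frac\alpha2|q|_0^2.\tag{5.1}$$

Both $j$ and $j_{\tau h}$ are defined on all of $Q$, where they are continuous quadratic polynomials with second derivative at least $\alpha$. Hence (1.1) and (5.1) have unique solutions $q^*$ and $q^*_{\tau h}$.

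The discrete adjoint state $(y_{\tau h},\vartheta_{\tau h})$ has values $(y^k,\vartheta^k)\in X_h\times W_{sh}$ on $I_k$. These vanish for $k>N_\tau$ and satisfy

$$\begin{cases}(y^k-y^{k+1},\varphi)+\tau a_h(y^k,\varphi)+\tau a_{sh}(\vartheta^k,\varphi)+\tau\mu(y^{k+1+m},\varphi)_{\Omega_{sh}}\\ \qquad=\displaystyle\int_{I_k}\gamma_f(\xi^k-u_d,\varphi)_{\Omega_{fh}}+\gamma_{s1}(\xi^k-v_d,\varphi)_{\Omega_{sh}}\,\mathrm dt&\forall\varphi\in X_h,\\ a_{sh}(\vartheta^k-\vartheta^{k+1},\psi)=\displaystyle\int_{I_k}a_{sh}(y^k,\psi)-c_h(w^k-w_d,\psi)\,\mathrm dt&\forall\psi\in W_{sh}.\end{cases}\tag{5.2}$$

Peralta & Kunisch (2020) replace the targets by the projections in their (7.6). The projection errors are orthogonal to all discrete states with respect to the corresponding tracking forms. The replacement thus changes $j_{\tau h}$ by a constant and leaves (5.2) unchanged. Consequently, (5.1) is equivalent to their problem (7.9), and (5.2) is their discrete adjoint equation, with $(y^k,\vartheta^k)$ standing for their $(y_{k-1,h},\vartheta_{k-1,h})$.

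LEMMA 5.1 The gradients of $j$ and $j_{\tau h}$ in $Q$ are $j'(q)=y(q)+\alpha q$ and $j_{\tau h}'(q)=y_{\tau h}(q)+\alpha q$. They vanish at $q^*$ and $q_{\tau h}^*$, respectively.

*Proof.* Let $(v,\zeta)$, with $\zeta=Jv|_{\Omega_s}$, solve (2.5) with control $\tilde q$ and zero initial data and history. Test its equation with $y$, and test (2.7) with $(v,\zeta)$. After integrating by parts in time and shifting the delay term, we find

$$(y,\tilde q)_Q=\int_I\gamma_f(\xi-u_d,v)_{\Omega_f}+\gamma_{s1}(\xi-v_d,v)_{\Omega_s}+c(w-w_d,\zeta)\,\mathrm dt.$$

The right-hand side is the derivative of $G(\xi(q),w(q))$ in the direction $\tilde q$.

The same tests apply to (4.1) and (5.2). If $(v^k,\zeta^k)$ solves (4.1) with control $\tilde q$ and zero data, the required identities are

$$\sum_k(v^k-v^{k-1},y^k)=\sum_k(y^k-y^{k+1},v^k),\qquad\sum_k(v^{k-1-m},y^k)_{\Omega_{sh}}=\sum_k(y^{k+1+m},v^k)_{\Omega_{sh}},$$

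$$\tau\sum_ka_{sh}(\vartheta^k,v^k)=\sum_ka_{sh}(\vartheta^k-\vartheta^{k+1},\zeta^k),$$

all of which follow by shifting the index. Finally, the minimizer of $j_{\tau h}$ over all of $Q$ satisfies $q=-y_{\tau h}(q)/\alpha\in Q_{\tau h}$, and so equals $q_{\tau h}^*$. □

### 5.2 *Error estimates*

LEMMA 5.2 Assume (H) and let $R>0$. There is a constant $C$ such that $|j(q)-j_{\tau h}(q)|\le C\delta$ whenever $|q|_0\le R$.

*Proof.* By (H), (2.6) and (3.1),

$$|G(\xi,w)-G_h(\xi,w)|\le C\big(|\xi-u_d|_{0,\omega_h}^2+|\xi-v_d|_{0,\omega_h}^2+|w-w_d|_{1,\omega_h}^2\big)\le Ch^2.$$

Now $G_h(\xi,w)$ is a linear combination of squared $L^2$-norms and of $|w-w_d|_{1,\Omega_{sh}}^2$. When $(\xi,w)$ is replaced by $(\xi_{\tau h},w_{\tau h})$, the former change by $O(\delta)$, by Theorem 4.1. For the latter,

$$|w-w_d|_{1,\Omega_{sh}}^2-|w_{\tau h}-w_d|_{1,\Omega_{sh}}^2=2\int_Ia_{sh}(w-w_{\tau h},w-w_d)\,\mathrm dt-|w-w_{\tau h}|_{1,\Omega_{sh}}^2.$$

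By the same theorem, this is bounded in modulus by $2|w-w_{\tau h}|_*\,|w-w_d|_{2,\Omega_s}+C(\delta+h)^2\le C\delta$. □

We come to the main result.

THEOREM 5.3 Let $\varepsilon>0$ be fixed, assume (H), and let the meshes and steps be as in Sections 3 and 4. Let $q^*$ and $q_{\tau h}^*$ solve (1.1) and (5.1), and mark the corresponding states and adjoint states by an asterisk. For any weights $\gamma_f,\gamma_{s1},\gamma_{s2},\gamma_{s3}\ge0$ there is a constant $C$, independent of $h$, $\tau$ and $\tau_r$, such that

$$\|q^*-q_{\tau h}^*\|_Q\le C(\tau+\tau_r^2+h^2),\tag{5.3}$$

$$\|\xi^*-\xi_{\tau h}^*\|_Q+\|w^*-w_{\tau h}^*\|_{L^2(L^2(\Omega_{sh}))}+h\|w^*-w_{\tau h}^*\|_{L^2(H^1(\Omega_{sh}))}\le C(\tau+\tau_r^2+h^2),\tag{5.4}$$

$$\|y^*-y_{\tau h}^*\|_Q+\|\vartheta^*-\vartheta_{\tau h}^*\|_{L^2(L^2(\Omega_{sh}))}+h\|\vartheta^*-\vartheta_{\tau h}^*\|_{L^2(H^1(\Omega_{sh}))}\le C(\tau+\tau_r^2+h^2).\tag{5.5}$$

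*Proof.* *The control.* The difference $d=j_{\tau h}-j$ is a polynomial of degree at most two, so its central differences are exact. Since $j'(q^*)=0$, Lemma 5.2 gives, for $|\tilde q|_0\le1$,

$$(j_{\tau h}'(q^*),\tilde q)_Q=(d'(q^*),\tilde q)_Q=\tfrac12\big(d(q^*+\tilde q)-d(q^*-\tilde q)\big)\le C\delta.$$

As $j_{\tau h}'(q_{\tau h}^*)=0$ and $j_{\tau h}''\ge\alpha$, we get $\alpha|q^*-q_{\tau h}^*|_0\le|j_{\tau h}'(q^*)|_0\le C\delta$. This is (5.3).

*The states.* By Theorem 2.3 and (5.3), the continuous states of $q^*$ and $q_{\tau h}^*$ differ by $O(\delta)$ in $L^2(W)\times L^2(H^1(\Omega_s))$. The controls $q_{\tau h}^*$ are bounded in $Q$, so Theorem 4.1 with $q=q_{\tau h}^*$ gives (5.4).

*The adjoint states.* We drop the asterisks on the states. By Lemma 5.1, $y-y_{\tau h}=-\alpha(q^*-q_{\tau h}^*)$, which settles the first term of (5.5). Put $\Lambda_h=\gamma_{s3}R_h+(\gamma_{s2}-\gamma_{s3})N_h$ and

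$$Y=y-\Lambda(w-w_d),\qquad Y_{\tau h}=y_{\tau h}-\Lambda_h(w_{\tau h}-w_d).$$

Then

$$Y-Y_{\tau h}=(y-y_{\tau h})-(\Lambda-\Lambda_h)(w-w_d)-\gamma_{s3}(R_hw-w_{\tau h})-(\gamma_{s2}-\gamma_{s3})N_h(w-w_{\tau h}).$$

Each term is $O(\delta)$ in $L^2(L^2(\Omega_{sh}))$ by (5.3), (5.4) and Lemma 3.3. By (2.8) and the second equation of (5.2),

$$\vartheta(t)-\vartheta^k=\int_{t_{k-1}}^T(Y-Y_{\tau h})\,\mathrm ds-\int_{t_{k-1}}^tY\,\mathrm ds,\qquad t\in I_k.$$

Therefore $|\vartheta-\vartheta_{\tau h}|_{0,\Omega_{sh}}\le C\delta+\tau|Y|_{0,\Omega_s}\le C\delta$. Since $\vartheta\in L^2(H^2(\Omega_s))$, the inverse inequality gives

$$h|\vartheta-\vartheta_{\tau h}|_{1,\Omega_{sh}}\le h|\vartheta-i_h\vartheta|_{1,\Omega_{sh}}+C|i_h\vartheta-\vartheta_{\tau h}|_{0,\Omega_{sh}}\le C\delta.\qquad\square$$

REMARK 5.4 Since $\tau_r^2\le r\tau_r$ and $h^2\le h\operatorname{diam}\Omega$, estimates (5.3)–(5.5) imply estimates (7.11)–(7.13) of Peralta & Kunisch (2020), that is, the whole of their Theorem 7.4. As in that theorem, the constant depends on $\varepsilon$, and no assertion is made about the limit $\varepsilon\to0$.
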